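# Approximation schemes for the Multistage Knapsack problem with correlated weights and bounded recourse prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a knapsack problem in which information on the random weights is disclosed over $N$ stages, and in every stage items may be added at a discount or removed at a penalty. The distribution is discrete, arbitrarily correlated, and accessed by conditional sampling. We assume that prices worsen over time according to known tariffs, and that late rewards, penalties and cancellation losses are within a constant factor of an item's original reward. We obtain a $(1-\epsilon)$-fraction of the value of the optimal policy, without exceeding the capacity, in quasi-polynomial time for any number of stages. The time is polynomial, also in $N$, if the items share a bounded number of tariffs. It is polynomial for arbitrarily many tariffs if $N$ is fixed.

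*Key words:* stochastic knapsack problem, multistage, integer recourse, approximation schemes, optimal stopping

## 1 Introduction and Problem Formulation

Capacity is often sold before it is known how much of it each order will need. In the *Two-Stage Knapsack problem* ($TSKP$) studied by Kosuch [14], items are first chosen under random weights. Once the weights are known, further items can be added for a reduced reward and chosen items can be removed at a penalty. In applications such as cargo booking, however, orders and forecasts keep arriving, and the load is corrected many times. We therefore make the number of stages part of the input.

In stage $t=1,\dots,N$ we observe a signal $\xi_t$, and $h_t=(\xi_1,\dots,\xi_t)$ is the *history*. The signals have an arbitrary joint distribution with finite support, which our decisions do not affect. Item $i\in\{1,\dots,n\}$ arrives in a given stage $a_i<N$. Its reward $r_i>0$ is a function of $h_{a_i}$. The weights $\chi_i\ge0$ and the capacity $c\ge 0$ are functions of $h_N$.

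Adding item $i$ on arrival earns $r_i$. In a later stage $t$, adding it earns $\alpha_{it}r_i$ and removing it costs $\beta_{it}r_i$. The given pair of sequences $(\alpha_{it},\beta_{it})_{t=2}^N$ is the *tariff* of the item. Let $z_{it}$ indicate that item $i$ is held after stage $t$. The *Multistage Knapsack problem* is

$$
\begin{aligned}
(MSKP)\quad \max\ & \mathbb E\sum_{i=1}^n r_i\Big(z_{ia_i}+\sum_{t>a_i}\big[\alpha_{it}(z_{it}-z_{i,t-1})^+-\beta_{it}(z_{i,t-1}-z_{it})^+\big]\Big) &&\text{(1a)}\\
\text{s.t. }\ & z_{it}\in\{0,1\}\text{ is a function of }h_t\quad (a_i\le t\le N), &&\text{(1b)}\\
& \sum_{i=1}^n\chi_i z_{iN}\le c\quad\text{for every }h_N. &&\text{(1c)}
\end{aligned}
$$

Its optimal value is denoted by $OPT$. The $TSKP$ is the case $N=2$ with deterministic rewards and capacity. For $\lambda\ge2$, an instance is *$\lambda$-bounded* if every tariff satisfies

$$
1\ge\alpha_{i2}\ge\dots\ge\alpha_{iN}\ge\frac1\lambda,\qquad 1+\frac1\lambda\le\beta_{i2}\le\dots\le\beta_{iN}\le\lambda. \tag{2}
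$$

The distribution is given by a *simulator*, which receives $h_t$ and returns a *continuation* $h_N$ drawn from the conditional distribution. Listed scenario trees and independent discrete weights are special cases. The size $|I|$ of an instance bounds $n$, $N$, the encoding length of the tariffs and of one history with its data, and the time of one simulator call. The number of scenarios may be exponential in $|I|$. Our algorithms are randomized and online: they compute the decisions of stage $t$ when they are shown $\xi_t$. *Quasi-polynomial* means $\exp((\log|I|)^{O(1)})$.

Two-stage knapsack problems were treated by bounds and relaxations in [10, 15]. Kosuch [14] proved that the $TSKP$ with $K$ scenarios has no $K^{-1/2+\epsilon}$-approximation unless $\mathcal P=\mathcal{NP}$. She also obtained the ratio $\min_i\alpha_{i2}$, the ratio $1/n$ for polynomially many scenarios, and the ratio $\frac12-\epsilon$ for fixed $K$ when removal is forbidden.

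With more stages, sampled scenario trees grow exponentially in $N$, and the classical sampling algorithms are polynomial only for fixed $N$ [16, 17]. Chen and Goldberg [7] removed this dependence for optimal stopping, and the method extends to a bounded number of moves [6]. Gradient methods now handle long horizons in convex problems [18] and in online packing [5]. The latter work rounds a linear relaxation and has an additive error proportional to the horizon. These results do not give an approximation scheme for the $MSKP$. A good policy may need many moves, the integer recourse destroys concavity, and $OPT$ may be a tiny fraction of the total reward on offer. The adaptive knapsack problem of [8] is a different model, since a weight is revealed there by inserting the item.

In Section 2 we first check that none of the three bounds involving $\lambda$ can be dropped. We then prove our main result, Theorem 2.2. For fixed $\lambda$, the $\lambda$-bounded $MSKP$ has a quasi-polynomial approximation scheme, and it has a polynomial one if the number of tariffs or the number of stages is bounded.

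The main tool is an imitation theorem. Imagine that a sender knows a good policy and reports a very small random sample of its past decisions. We construct a receiver that uses these reports to reproduce the aggregate effect of the policy. The difficulty is that each item is decided repeatedly, and the receiver can only remove what it holds and add what it does not hold. Its early decisions must therefore suit corrections that it cannot yet foresee. Since the receiver does not depend on the policy, we can then optimize over the sender, which is a problem with few moves.

This last optimization uses the expansion of Chen and Goldberg [7]. Guessing a sample of an optimal solution goes back at least to [2]. The steering rule is an exponential-weights form of Blackwell's approachability strategy [3, 4], and the random choice of scales is a shifting argument as in [11].

## 2 Hardness and approximation results

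We begin with three routine reductions that explain assumption (2).

**Proposition 2.1** *Consider the $TSKP$ with listed scenarios, unit rewards, late reward $\alpha$ and penalty $\beta$. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial-time approximation scheme in any of the following cases:*

*(i) $\alpha=\frac12$, and $\beta\ge2$ is part of the input;*

*(ii) $\beta=2$, and $\alpha\in(0,\frac12]$ is part of the input;*

*(iii) $\alpha=\frac12$, and $\beta\in(1,2]$ is part of the input.*

**Proof:** Independent set and vertex cover are APX-hard on cubic graphs [1]. With $n$ vertices and $m$ edges, their optima are at least $n/4$ and $m/3$. Take the vertices as items, put $c=1$, and let $S$ be the first-stage set.

(i) Each edge gives a scenario of probability $1/m$, in which its endpoints weigh 1 and the other items weigh 0. Put $\beta=nm$. An independent set $S$ has value $(n-1+|S|)/2$, and any other set has value at most 0.

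(ii) Put $\tau=1/(m(n+1))$ and $\alpha=\tau/n$. Give each of the above scenarios probability $(1+\tau)/(2m)$. With the remaining probability all items weigh 2. An independent set $S$ has value between $\tau|S|$ and $\tau(|S|+1)$. Any other set has value at most $\tau(n+1)-1/m=0$.

(iii) Use the scenarios of (i), but let the other items weigh 2. Put $\beta=1+1/(2m-2)$. If $S$ leaves $u$ edges uncovered, its value is $\beta-(\beta-1)(|S|+u)$. The minimum of $|S|+u$ is the vertex cover number, and $(\beta-1)m/3\ge1/6$.

In each case an approximation scheme would give one for the graph problem. □

**Theorem 2.2** *Fix $\lambda\ge2$ and $\epsilon>0$. For $\lambda$-bounded instances of the $MSKP$ given by a simulator, there is a randomized online algorithm that always satisfies (1c), has expected gain at least $(1-\epsilon)OPT$, and runs in quasi-polynomial time. If the number of distinct tariffs or the number of stages is bounded by a constant, the running time can be made polynomial in $|I|$.*

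The next three subsections provide the tools, and Section 2.4 combines them.

### 2.1 Imitating a policy from few messages

This subsection makes no use of weights or prices. Each item $i$ has $L$ given *dates* $t_{i1}\le\dots\le t_{iL}$, and a *mass* $v_i>0$ that is known in stage $t_{i1}$. An *$L$-policy* chooses one bit for item $i$ at each of its dates, as a function of the history. It thus produces strings $x_i\in\{0,1\}^L$. We write $x_i^\ell$ for the first $\ell$ bits, and $v(x)$ for the total mass of the items with $x_i\ne0$.

A *receiver* is a randomized online algorithm that chooses these bits one at a time. Just before and just after each choice it may get a *message*, which is a string of at most $L$ bits. The *sender* sees the history and the receiver's random choices so far.

A *test* is a function $f(h_N,i,u)\in[-1,1]$, where $u\in\{0,1\}^L$. The discrepancy between a policy $y$ and the receiver's output $x$ is

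$$
D(f)=\sum_i v_i\big(f(h_N,i,y_i)-f(h_N,i,x_i)\big).
$$

**Theorem 2.3** *Fix $L$ and $\zeta\in(0,\frac12]$, and put $M=3L+1$. Let $\mathcal F$ be a family of polynomially many tests, computable in polynomial time. There are an integer $m=O(\log^L|I|)$ and a quasi-polynomial-time receiver with the following properties.*

*(i) Whatever the messages, $v(x)\le M$.*

*(ii) For every $L$-policy $y$ that always satisfies $v(y)\le1$, some online sender with at most $m$ messages ensures that $x_i=y_i$ whenever $v_i>\zeta$, and that*
$$\mathbb E\max_{f\in\mathcal F}D(f)\le C_L\,\zeta ,$$
*where $C_L$ depends only on $L$.*

*Suppose in addition that the tests take values in $\{-1,0,1\}$, and that $\mathcal F$ and $\mathcal T=\{t_{i\ell}:1\le i\le n,\ \ell\ge2\}$ have constant size (the bounded case). Then $m$ can be taken constant and the running time polynomial.*

**Proof:** The $\ell$-th bits of all items form *level* $\ell$. Each level has its own family $\mathcal F_\ell$ of tests $f(\omega_\ell,i,u)\in[-1,1]$, with $u\in\{0,1\}^\ell$. Here $\omega_\ell$ consists of $h_N$ and possibly of auxiliary random data. Neither party sees these data, and given $h_N$ they are independent of the run.

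We start from $\omega_L=h_N$ and $\mathcal F_L=\mathcal F$. The lower levels are defined in Steps 3 and 4. To every family we add the zero test and the *mass test* $-\mathbf 1[u\ne0]$. On level $\ell$, the discrepancy $D(f)$ is formed with $y_i^\ell$ and $x_i^\ell$. Put

$$
e_\ell=\mathbb E\max_{f\in\mathcal F_\ell}D(f),\quad
\gamma_\ell=\frac{\lceil\ln|\mathcal F_\ell|\rceil}{\zeta},\quad
\eta_\ell=\frac{\zeta}{\gamma_\ell},\quad
m_\ell=\Big\lceil\frac{4}{\eta_\ell\zeta}\Big\rceil,\quad
k_\ell=\Big\lceil\frac{2m_\ell+2}{\zeta^2}\Big\rceil .
$$

Let $\eta_0=\min_\ell 1/k_\ell$, so that $\eta_0\le\eta_\ell\le\zeta$. An item is *large* if $v_i>\eta_0$, and *small* otherwise.

*Step 1: the protocol.* Bits are chosen in order of date and then of level. Remaining ties are broken by an order fixed at the outset.

For a large item, the sender announces each bit 1 of $y_i$ just before it is due. The receiver obeys, unless the large items with nonzero strings would then have mass above 1. All other bits of large items are 0. This takes at most $L/\eta_0$ messages and gives $x_i=y_i$ for all large items.

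Now fix a level $\ell$, and drop the index from $\gamma_\ell,\eta_\ell,\omega_\ell$. The receiver keeps a list $\tau$ of *records* $(j,y_j^\ell,x_j^\ell)$. Put $\Delta_j(f)=f(\omega,j,y_j^\ell)-f(\omega,j,x_j^\ell)$ and

$$
\hat D(f)=\eta\sum_{j\in\tau}\Delta_j(f),\qquad
w_f(\omega,\tau)=\frac{e^{\gamma\hat D(f)}}{\sum_{f'\in\mathcal F_\ell}e^{\gamma\hat D(f')}} .
$$

Let $\tau_i$ be the list when the small item $i$ is reached. Holding this list fixed and averaging over $\omega$, define

$$
\psi_i(u)=\mathbb E\Big[\sum_{f\in\mathcal F_\ell}w_f(\omega,\tau_i)\,f(\omega,i,u)\ \Big|\ h_{t_{i\ell}}\Big],\qquad
g_i(s)=\max\{\psi_i(s0),\psi_i(s1)\},
$$

for $u\in\{0,1\}^\ell$ and $s\in\{0,1\}^{\ell-1}$. Item $i$ is handled as follows.

* The receiver estimates $\psi_i(x_i^{\ell-1}0)$ and $\psi_i(x_i^{\ell-1}1)$ from fresh samples, so that both estimates are within $\zeta$ with probability at least $1-\zeta/n$. It chooses the bit with the larger estimate.
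* If now $x_i^\ell\ne y_i^\ell$, the sender tosses a fresh coin and, with probability $v_i/\eta$, sends $y_i^\ell$. This creates a record.
* The level is *closed* if it now has $m_\ell$ records, or if the small items $j$ handled so far with $x_j^\ell\ne0$ have mass above 2.

After closure, the remaining small items get bit 0 on this level and cause no messages. Let $J$ be the set of small items handled up to and including closure, or all small items if the level never closes.

The items of $J$ with $x_i^\ell\ne0$ have mass at most 3. Summing over the levels proves (i). The total number of messages is at most $m=\lceil L/\eta_0\rceil+\sum_\ell m_\ell$.

*Step 2: analysis of one level.* We show that

$$
e_\ell\le(2M+1)(51\zeta+R_\ell),\qquad\text{where}\quad
R_\ell=\mathbb E\sum_{i\in J}v_i\big(g_i(y_i^{\ell-1})-g_i(x_i^{\ell-1})\big). \tag{3}
$$

The set $A=\{i\in J:x_i^\ell\ne y_i^\ell\}$ has mass at most 4. Put $D_J(f)=\sum_{i\in A}v_i\Delta_i(f)$. We use twice that $e^z\le1+z+z^2$ for $|z|\le1$, noting that $2\gamma\eta=2\zeta\le1$.

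First condition on $\omega$. The final value of $D_J(f)-\hat D(f)$ is a sum of martingale differences, one for each coin. The difference for item $i$ has absolute value at most $2\eta$ and conditional variance at most $4\eta v_i$. These variances sum to at most $16\eta$, so $\mathbb E\,e^{\gamma(D_J(f)-\hat D(f))}\le e^{16\gamma^2\eta}$. Summing over $f$ and applying Jensen's inequality gives

$$
\mathbb E\max_f\big(D_J(f)-\hat D(f)\big)\le\frac{\ln|\mathcal F_\ell|}{\gamma}+16\gamma\eta\le17\zeta. \tag{4}
$$

Next consider $\Phi=\gamma^{-1}\ln\sum_fe^{\gamma\hat D(f)}$. It is at least $\max_f\hat D(f)$, and initially it is at most $\zeta$. A record for item $i$ raises it by at most $\eta\sum_fw_f(\omega,\tau_i)\Delta_i(f)+4\gamma\eta^2$. Given the run up to the coin for $i$, the variable $\omega$ is independent of that coin and has the same distribution as it has given $h_{t_{i\ell}}$. The conditional expected increase for $i\in A$ is therefore at most $v_i\big(\psi_i(y_i^\ell)-\psi_i(x_i^\ell)+4\zeta\big)$. Hence

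$$
\mathbb E\max_f\hat D(f)\le17\zeta+\mathbb E\sum_{i\in A}v_i\big(\psi_i(y_i^\ell)-\psi_i(x_i^\ell)\big). \tag{5}
$$

We always have $\psi_i(y_i^\ell)\le g_i(y_i^{\ell-1})$. With probability at least $1-\zeta$ all estimates of the level are accurate, and then $\psi_i(x_i^\ell)\ge g_i(x_i^{\ell-1})-2\zeta$. Otherwise the shortfall is at most 2. Items of $J\setminus A$ contribute nothing to $R_\ell$. So the last term of (5) is at most $R_\ell+16\zeta$, and with (4) we get

$$
X:=\mathbb E\max_fD_J(f)\le50\zeta+R_\ell .
$$

The expected number of records is at most $4/\eta$, so closure by records has probability at most $\zeta$. Closure by mass forces $D_J>1$ for the mass test. Since $\max_fD_J(f)\ge0$, this has probability at most $X$. The items outside $J$ contribute to $D(f)$ only after closure, and then at most $2M$. Thus $e_\ell\le X+2M(\zeta+X)$, which proves (3).

Clearly $R_1=0$. It remains to choose $\mathcal F_{\ell-1}$ so that $e_{\ell-1}$ controls $R_\ell$.

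*Step 3: the general case.* Take $\omega_{\ell-1}=h_N$. For every possible list $\tau$ of at most $m_\ell$ records and every $j\in\{0,\dots,n\}$, put the following test into $\mathcal F_{\ell-1}$. If $i$ is among the first $j$ items in the order of level $\ell$, its value at $(h_N,i,s)$ is $g_i(s)$, computed from the records of $\tau$ that precede $i$. Otherwise its value is 0.

In every run, the sum inside $R_\ell$ is the discrepancy of one of these tests, because large items contribute 0. Hence $R_\ell\le e_{\ell-1}$, and (3) gives $e_L\le C_L\zeta$ by induction.

We have $|\mathcal F_{\ell-1}|\le2+(n+1)(4^Ln+1)^{m_\ell}$ and $m_\ell=O(\log|\mathcal F_\ell|)$. So $m_\ell$ and $\log|\mathcal F_\ell|$ are $O(\log^{L-\ell+1}|I|)$, and $m=O(\log^L|I|)$.

To estimate a value $\psi_i(u)$ within $\delta$ with failure probability $p$, we average over $O(\delta^{-2}\log(2/p))$ continuations. On each of them we evaluate all tests of $\mathcal F_\ell$ at $2m_\ell+1$ or fewer arguments, to an accuracy of order $\delta/m_\ell$. For $\ell<L$, such an evaluation needs at most two estimates on level $\ell+1$. The recursion has depth at most $L$ and quasi-polynomial branching, which gives the running time.

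*Step 4: the bounded case.* At the outset, assign every item independently and uniformly to one of $k_\ell$ *buckets*, separately for each level $\ell\ge2$. The tests may depend on the buckets, which are held fixed in the conditional expectations of Steps 1 and 2. Ties on level $\ell$ are broken by bucket and then by index. The items with the same $\ell$-th date and the same bucket are thus consecutive on this level. We call them a *block*.

Put $q=\lceil\zeta^{-2}\rceil$. Let $\omega_{\ell-1}$ consist of $h_N$ and, for each $t\in\mathcal T$, of $q$ independent samples $\omega^{t,1},\dots,\omega^{t,q}$ of $\omega_\ell$ given $h_t$. The *type* of a pair $(i,s)$ consists of $s$, the date $t=t_{i\ell}$, the bucket of $i$, and the values

$$
f(\omega^{t,a},i,sb)\qquad(a\le q,\ f\in\mathcal F_\ell,\ b\in\{0,1\}).
$$

Let $\mathcal F_{\ell-1}$ consist of all maps from types to $\{-1,0,1\}$. By downward induction, every family has constant size, its tests are computable in polynomial time, and $\omega_\ell$ can be sampled with constantly many simulator calls. So $m$ is constant and the receiver runs in polynomial time.

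To bound $R_\ell$, replace the expectation defining $\psi_i$ by the average over the $q$ samples for date $t_{i\ell}$. Let $\tilde g_i$ be the resulting version of $g_i$. Given $h_N$ and the entire run, these samples are still independent with the right distribution. Each $g_i(s)$ therefore changes by at most $2q^{-1/2}\le2\zeta$ in conditional expectation. The items on which $x$ and $y$ differ have mass at most $M$, so $R_\ell$ changes by at most $4M\zeta$.

Call a block *broken* if it contains an item with a record on level $\ell$, or the last item of $J$. There are at most $m_\ell+1$ broken blocks. Put $D^*=\max_{f\in\mathcal F_{\ell-1}}D(f)$.

In an unbroken block, the small items either all lie outside $J$, or all lie in $J$ and have the same list $\tau_i$. So in each outcome, $\mathbf 1[i\in J]\,\tilde g_i(s)$ agrees on these items with a function of the type that has values in $[-1,1]$. By linearity, the unbroken blocks together contribute at most $D^*$.

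Let $\mu_x$ be the mass of the small items in broken blocks with $x_i^{\ell-1}\ne0$, and define $\mu_y$ likewise. The broken blocks contribute at most $2(\mu_x+\mu_y)$. The difference $\mu_x-\mu_y$ is the discrepancy of a test in $\mathcal F_{\ell-1}$, so this contribution is at most $4\mu_y+2D^*$.

Finally, let $Y_k$ be the mass of the small items with $y_i\ne0$ in bucket $k$. The buckets are independent of $y$ and of the masses. By the Cauchy–Schwarz inequality,

$$
\mathbb E\mu_y\le\Big((m_\ell+1)\,\mathbb E\sum_kY_k^2\Big)^{1/2}\le\big((m_\ell+1)(1/k_\ell+\eta_0)\big)^{1/2}\le\zeta .
$$

Altogether $R_\ell\le3e_{\ell-1}+(4M+4)\zeta$, and (3) again gives $e_L\le C_L\zeta$. □

The receiver can draw its samples without looking at the messages. In Step 3 it suffices to draw, for each decision, nested continuations that branch at every stage, to depth $L$. If we append the receiver's samples and buckets to the signals, its output becomes a deterministic function of the history and the messages. The enlarged process still has a simulator.

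### 2.2 Optimizing the messages

The next lemma iterates the expansion of Chen and Goldberg [7] (see also [6]). We include the proof because we need the dependence on $m$.

**Lemma 2.4** *A sender has $H$ consecutive slots, each belonging to a given stage. In each slot it sends one symbol of an alphabet $\Sigma$ or remains silent, and it sends at most $m$ symbols in all. Its payoff $F\in[0,1]$ is a function of $h_N$ and of the symbols with their slots. For $\delta\in(0,1)$, an online sender whose expected payoff is within $\delta$ of the optimum can be implemented with $(2H|\Sigma|)^{\mathrm{poly}(m/\delta)}$ operations, simulator calls and evaluations of $F$.*

**Proof:** Add a silent slot $H+1$ at which $h_N$ is known. Write $\mathbb E_u$ for expectation given the history at slot $u$, and put $k=\lceil7m/\delta\rceil$. For a list $\tau$ of messages sent before slot $t$, we define values $U_j(t,\tau)\in[0,1]$ that depend on the history at slot $t$. Start with $U_0(t,\tau)=\mathbb E_tF(\tau)$. For $j\ge1$ put

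$$
Y_u=\max_{\sigma\in\Sigma}\mathbb E_u\,U_{j-1}\big(u+1,\tau\cup\{(u,\sigma)\}\big)\quad(t\le u\le H),\qquad Y_{H+1}=F(\tau),
$$
$$
Z^1_u=1-Y_u,\qquad Z_*^a=\min_{t\le u\le H+1}Z_u^a,\qquad Z_u^{a+1}=Z_u^a-\mathbb E_uZ_*^a,\qquad U_j(t,\tau)=1-\sum_{a=1}^{k-1}\mathbb E_tZ_*^a .
$$

The numbers $Z_u^a$ are nonnegative and nonincreasing in $a$. At the last slot we have $0\le Z_{H+1}^{k+1}=Z_{H+1}^1-\sum_{a\le k}Z_*^a$. Hence $U_j\in[0,1]$, and $Z_*^k\le1/k$ always. For every, possibly randomized, stopping time $\nu$, optional stopping gives

$$
\mathbb E_tY_\nu=U_j(t,\tau)-\mathbb E_tZ_\nu^k. \tag{6}
$$

By induction on $j$, it follows that $U_j$ is at least the optimal payoff with $j$ symbols left.

With $j\ge1$ symbols left, our sender estimates $Z_u^k$ within $1/k$ at each slot, and stops at the first estimate that is at most $2/k$. It stops at slot $H+1$ at the latest. If it stops earlier, it sends a symbol that attains $Y_u$ within $2/k$ and continues with $j-1$ symbols. Let these estimates have total failure probability at most $1/k$. If they succeed, then $Z_\nu^k\le3/k$. By (6) and induction, the expected payoff is at least $U_j-7j/k$.

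All required quantities lie in $[0,1]$. They are expressions of depth $O(mk)$, built from conditional expectations, minima, maxima, and signed sums of at most $k$ terms. We evaluate them recursively and replace expectations by sample means. At each step of the recursion we divide the allowed error by $2k$, and the allowed failure probability by twice the number of arguments. By Hoeffding's inequality, the total work is $(H|\Sigma|k)^{O(m^2k^2)}$. □

### 2.3 Tests for the knapsack

Fix $h_N$. Put $\bar r_i=\alpha_{iN}r_i$ and $d_i=\beta_{iN}r_i$, and write $r(A)=\sum_{i\in A}r_i$, and similarly for other vectors. Define

$$
KP=\max_{\chi(A)\le c}r(A),\qquad \mathcal Q(S)=\max_{\chi(A)\le c}\big(\bar r(A\setminus S)-d(S\setminus A)\big).
$$

Thus $\mathcal Q(S)$ is the optimal gain in stage $N$ when $S$ is held before it. Suppose that a string $u\in\{0,1\}^L$ for item $i$ earns $r_i\phi_i(u)$ before stage $N$, and leaves the item held if and only if $z_i(u)=1$. Assume that $\phi_i$ and $z_i$ are given, with $|\phi_i(u)|\le L\lambda$ and $\phi_i(0)=z_i(0)=0$. The total gain is

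$$
P(x)=\sum_ir_i\phi_i(x_i)+\mathcal Q(\{i:z_i(x_i)=1\}).
$$

**Lemma 2.5** *Assume (2), let $v_i=r_i$, and fix $\zeta\in(0,\frac12]$. There is a family $\mathcal F$ of constantly many $\pm1$-valued tests, computable in polynomial time, with the following property. If $KP\le1$, if $v(x),v(y)\le M$, and if $x_i=y_i$ whenever $r_i>\zeta$, then*
$$|P(x)-P(y)|\le C\big(\zeta+\max_{f\in\mathcal F}D(f)\big),$$
*where $C$ depends only on $\lambda$ and $L$.*

**Proof:** Call an item *light* if $r_i\le\zeta$, and *heavy* otherwise. Up to the term $-d(S)$, the value $\mathcal Q(S)$ is that of a knapsack problem with profits $p_i=d_i$ on $S$ and $p_i=\bar r_i$ elsewhere. Let $\tilde P$ be the version of $P$ in which light items may be packed fractionally. At most one item needs to be fractional, so $0\le\tilde P-P\le\lambda\zeta$.

If the set $A$ of heavy items is packed, the light items contribute, by duality,

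$$
\min_{\mu\ge0}\Big\{\mu(c-\chi(A))+\sum_{i\text{ light}}(p_i-\mu\chi_i)^+\Big\}\le\lambda KP+\lambda\zeta\le2\lambda. \tag{7}
$$

We have $(d_i-\mu\chi_i)^+-d_i=(\bar r_i-\mu\chi_i)^+-\operatorname{med}(\bar r_i,\mu\chi_i,d_i)$, where med denotes the median. With $\sigma_i=\chi_i/r_i$, this gives

$$
\tilde P(x)=\max_A\min_{\mu\ge0}\Big\{\Gamma(A,\mu)+\sum_{i\text{ light}}r_i\pi_i^\mu(x_i)\Big\},\qquad
\pi_i^\mu(u)=\phi_i(u)-z_i(u)\operatorname{med}(\alpha_{iN},\mu\sigma_i,\beta_{iN}). \tag{8}
$$

Here $A$ ranges over the sets of heavy items that fit, and $\Gamma$ is the same function for $x$ and $y$. By (7), every minimizing $\mu$ satisfies

$$
\sum_{i\text{ light}}(\bar r_i-\mu\chi_i)^+\le2\lambda. \tag{9}
$$

It therefore suffices to compare the sums in (8) for $x$ and $y$ when $\mu$ satisfies (9).

Sort the light items by increasing $\sigma_i$. The *head* is the shortest prefix of mass above $4\lambda^2$, or the whole list if there is none. Let $\sigma^*$ be its last ratio, and call the other light items the *tail*. We form groups as follows.

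* Cut the head into consecutive groups, closing a group as soon as its mass reaches $\zeta$.
* Group the tail items with $\sigma_i<2\lambda^2\sigma^*$ by the value of $\lfloor\log_{1+\zeta}(\sigma_i/\sigma^*)\rfloor$.
* Put the remaining tail items into one last group.

Let $o_G$ be the oscillation of $\min(\lambda,\mu\sigma_i)$ on group $G$. The head groups have mass at most $2\zeta$ each, and their oscillations sum to at most $\lambda$. Groups of the second kind have $o_G\le\lambda\zeta$. If the tail is nonempty, then $\mu\sigma^*>1/(2\lambda)$, since otherwise every head item would contribute at least $r_i/(2\lambda)$ to (9). So $\mu\sigma_i>\lambda$ throughout the last group, and its oscillation is 0.

Split the groups into *cells* according to all bits $z_i(u)$, and to the values $\alpha_{iN}$, $\beta_{iN}$ and $\phi_i(u)$ rounded down to multiples of $\zeta$. The heavy items form one more cell. This partition is defined for every $h_N$, does not depend on $\mu$, and has constantly many cells. Number the cells, and let $\mathcal F$ consist of all $\pm1$-valued functions of $u$ and the cell of $i$.

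Within a cell of group $G$, the value $\pi_i^\mu(u)$ varies by at most $2\zeta+o_G$, and $\pi_i^\mu(0)=0$. Replace each $\pi_i^\mu$ by that of a representative of its cell. This changes each of the two sums by at most $(2+\lambda)\zeta M+2\lambda\zeta$. Afterwards the sums differ by at most $(L+1)\lambda\max_fD(f)$, because $|\pi_i^\mu|\le(L+1)\lambda$. □

### 2.4 Proof of Theorem 2.2

We may assume $\epsilon<1$. Using the greedy algorithm, compute from $h_N$ a number $W$ with $KP\le W\le2KP$. Waiting until stage $N$ shows that $\mathbb E\,KP\le\lambda\,OPT$, as in [14, Proposition 2.2].

Fix an optimal policy. Let $V$ be the sum of $r_i$ over all its additions and removals, and let $V^-$ be the part due to removals. By (2), its gain is at most $KP-V^-/\lambda$. Also $V\le KP+2V^-$. Since $OPT\ge0$, we obtain

$$
\mathbb EV\le(1+2\lambda)\,\mathbb E\,KP\le3\lambda^2\,OPT. \tag{10}
$$

Put $\theta=1/\lceil27\lambda^2/\epsilon\rceil$.

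*Step 1: few dates per item.* The dates of item $i$ are $a_i$ and the stages $t$ with $a_i<t<N$ at which $(\lfloor\alpha_{it}/\theta\rfloor,\lfloor\beta_{it}/\theta\rfloor)$ differs from its value at $t+1$. By monotonicity there are at most $L=1+\lceil(\lambda+1)/\theta\rceil$ of them. Pad the list to length $L$ with dummy dates $N-1$. If the number of tariffs or of stages is bounded, so is $|\mathcal T|$.

The bit at a genuine date says whether the item is held from that date on. Dummy bits have no effect. Let $P(x)$ be the resulting gain when stage $N$ is solved optimally. It has the form required in Section 2.3. Changing the string of item $i$ changes $P$ by at most $\Lambda r_i$, where $\Lambda=(L+2)\lambda$.

The *postponed policy* moves item $i$ only at its genuine dates and in stage $N$, and then holds it exactly if the optimal policy does. Its dummy bits are 0. Between two such times, the optimal moves cancel in pairs of negative total gain. At most one move remains, and postponing it changes its price by at most $\theta r_i$. So the postponed policy loses at most $\theta V$.

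*Step 2: an observable scale.* Put $j=\lceil\log_2N\rceil+1$ and $q=j/\theta$. In stage $t$, draw $q$ continuations, and let $B'_t$ be the $j$-th largest of their values $W$. Put $B_t=\max_{u\le t}B'_u$. Then $B_N\ge W$, and by exchangeability

$$
\Pr[W>B_t\mid h_t]\le j/(q+1)\le\theta. \tag{11}
$$

For $z\ge0$, consider the martingale $p_t=\Pr[W>z\mid h_t]$. We have $\Pr[B'_t>z\mid h_t]\le\binom qjp_t^j\le(ep_t/\theta)^j$. This is at most $ep_t/(\theta N)$ when $p_t\le\theta/(2e)$. By Doob's maximal inequality,

$$
\Pr[B_N>z]\le\Pr\Big[\max_tp_t>\frac{\theta}{2e}\Big]+\sum_t\frac{e\,\mathbb Ep_t}{\theta N}\le\frac9\theta\Pr[W>z].
$$

Integrating over $z$ yields

$$
\mathbb E[B_N/\theta]\le18\lambda\theta^{-2}\,OPT. \tag{12}
$$

List the items that the postponed policy adds before stage $N$, in order of their first addition. Let $t_i$ be the stage in which item $i$ is first added. *Drop* item $i$, that is, never hold it, if the list up to and including $i$ has total reward above $B_{t_i}/\theta$. Let $y$ denote the resulting strings. The items that $y$ has added up to any stage $t$ have total reward at most $B_t/\theta$.

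A dropped item had contributed at most $r_i$ if it was in the final knapsack, and at most 0 otherwise. The postponed policy does not depend on the samples. So by (11), the listed items with $W>B_{t_i}$ have expected total reward at most $\theta\,\mathbb EV$. If some dropped item has $W\le B_{t_i}$, then $KP\le W<\theta V$, and the entire loss from dropping is at most $\theta V$. Together with Step 1 and (10),

$$
\mathbb EP(y)\ge OPT-3\theta\,\mathbb EV\ge(1-\epsilon/3)\,OPT. \tag{13}
$$

From now on we regard $B_t$ as part of the signal, so that $y$ is an $L$-policy.

*Step 3: the algorithm.* A positive integer $\kappa$ and a number $\zeta\in(0,\frac12]$ will be fixed below. Choose $o\in\{0,\dots,\kappa-1\}$ uniformly at random. The *cap* $b_t$ is the smallest number of the form $2^{o+\kappa k}$, $k\in\mathbb Z$, that is at least $B_t/\theta$. If $B_t=0$, put $b_t=0$. A *phase* is a maximal interval of stages with the same cap. In a phase with cap 0 we choose all bits 0, as does $y$.

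Suppose that a phase with cap $b>0$ begins in stage $t_0$. Condition on $o$ and the current history, and put $v_i=r_i/b$. Define the payoff

$$
F(x)=\mathbf 1[b_N=b]\;P(x^{\ge t_0})/b,
$$

where $x^{\ge t_0}$ is $x$ with all bits dated before $t_0$ replaced by 0. When $b_N=b$, we have $KP\le B_N\le b$. So Lemma 2.5 applies to the function $P(x^{\ge t_0})/b$. Take its tests and the corresponding receiver from Theorem 2.3. This receiver passes through the dates before $t_0$ immediately, and those bits are ignored.

Let $y'$ be $y$ with all bits dated outside this phase replaced by 0. It is an $L$-policy with $v(y')\le1$. By Theorem 2.3 and Lemma 2.5, some sender with at most $m$ messages achieves $\mathbb EF(x)\ge\mathbb EF(y')-C(1+C_L)\zeta$.

For every sender, Theorem 2.3(i) gives $F(x)\in[-\Lambda M,1]$. The knapsack FPTAS [12] computes $F(x)$ within $\zeta$. We apply Lemma 2.4 to this computed payoff, rescaled to $[0,1]$, with $H=2nL$ slots and the receiver's random choices appended to the signals. This yields an implementable sender with

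$$
\mathbb EF(x)\ge\mathbb EF(y')-C'\zeta, \tag{14}
$$

where $C'$ depends only on $\lambda$ and $L$. Neither this sender nor the receiver needs to know $y$.

The algorithm runs this pair and executes the receiver's bits for as long as the phase lasts. It starts afresh when the cap changes. In stage $N$ it applies the FPTAS to the knapsack problem defining $\mathcal Q$. Hence (1c) always holds, and this last step loses at most $\zeta\lambda KP$.

*Step 4: the gain.* Let $x$ now denote the bits actually executed. Let $x^{\rm last}$ and $y^{\rm last}$ retain only the bits dated in the last phase. The caps of all phases sum to at most $2b_N\le2^{\kappa+1}B_N/\theta$. Multiplying (14) by $b$, summing over the phases and taking expectations gives

$$
\mathbb EP(x^{\rm last})\ge\mathbb EP(y^{\rm last})-2^{\kappa+1}C'\zeta\;\mathbb E[B_N/\theta].
$$

The caps of the earlier phases sum to at most $2\cdot2^{-\kappa}b_N$. If $B_N>0$, then as $o$ varies, $2^{-\kappa}b_N$ runs through the $\kappa$ largest powers of two strictly below $B_N/\theta$. Its mean is therefore at most $2B_N/(\theta\kappa)$.

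In a phase with cap $b$, the items receiving a bit 1 have total reward at most $Mb$ under $x$, and at most $b$ under $y$. Restoring the bits of the earlier phases thus gives

$$
\mathbb EP(x)\ge\mathbb EP(y)-\Big(\frac{4\Lambda(M+1)}{\kappa}+2^{\kappa+1}C'\zeta\Big)\mathbb E[B_N/\theta].
$$

By (12), we can choose first $\kappa$ and then $\zeta$, depending only on $\lambda$ and $\epsilon$, so that the subtracted term is at most $\epsilon\,OPT/3$ and $\zeta\lambda^2\le\epsilon/3$. With (13), the expected gain is at least $(1-\epsilon)OPT$.

There are at most $N$ phases. In general $m$ is polylogarithmic, so Theorem 2.3 and Lemma 2.4 give quasi-polynomial time. If the number of tariffs or of stages is bounded, the bounded case of Theorem 2.3 applies. Then $m$ is constant and the time is polynomial. □

The quasi-polynomial scheme also handles several resources, such as weight and volume.

**Proposition 2.6** *For fixed $\lambda$ and $\epsilon$, the quasi-polynomial part of Theorem 2.2 remains true if (1c) is replaced by a fixed number $\nu$ of capacity constraints with nonnegative random weights.*

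**Proof:** Replace the greedy algorithm and the FPTAS by the approximation scheme for the $\nu$-dimensional knapsack problem [9]. It remains to replace Lemma 2.5. At most $\nu$ light items need to be fractional, so $0\le\tilde P-P\le\nu\lambda\zeta$. Formula (8) holds with $\mu\in\mathbb R_+^\nu$ and inner products. Its inner minimum is attained at a vertex of the arrangement of the hyperplanes $\mu\cdot\chi_i=\bar r_i$, $\mu\cdot\chi_i=d_i$ and $\mu_k=0$. There are at most $(2n+\nu)^\nu$ such vertices. The corresponding tests $\pm\pi_i^\mu(u)/((L+1)\lambda)$ therefore form a family of polynomial size that satisfies the inequality of Lemma 2.5, with $C$ also depending on $\nu$. The general case of Theorem 2.3 applies to this family. □

The exponents in our running times grow very quickly with $\lambda$ and $1/\epsilon$, so the schemes are not meant for practical use. We leave open whether the $\lambda$-bounded $MSKP$ has a polynomial-time scheme when both the number of stages and the number of tariffs are unbounded. Background on the deterministic knapsack algorithms used above can be found in [13].
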